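\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Price Decomposition of Risk-Limiting Dynamic Contracts for Direct Load Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-limiting dynamic contract maximizes a principal's risk-sensitive payoff subject to a lower bound on the mean and an upper bound on the variance of the payoff of each of $n$ agents. Yang, Callaway and Tomlin reduced its design to a constrained control problem with $3n+1$ states. This paper decomposes the design into single-agent problems coordinated by one random price. We assume a risk-averse principal, a fourth-moment condition, and at least one positive variance limit. For every control, we prove that an optimal compensation exists, determine its form, and eliminate it exactly without auxiliary states. For general nonlinear loads and nonconvex control sets, we bound the duality gap of the decomposition explicitly. The bound is independent of $n$ if the agents have bounded size and their average permitted standard deviation is bounded away from zero. This order is optimal in the general model, and the gap can be linear in $n$ if all variance limits are zero. The gap vanishes for linear thermostatic loads with concave comfort functions, including under ON/OFF control. An iterative method approaches these guarantees with contracts that meet every constraint exactly. Its single-agent problems are path-dependent; we bound how many must be solved, not the cost of solving them.
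\end{abstract}

\section{Introduction}

A load-serving entity that balances uncertain demand and renewable generation in a real-time market is exposed to volatile prices. It can reduce this exposure by controlling its customers' appliances and by passing part of the risk to the customers. A large customer base does not diversify the price risk, because every customer's consumption is settled at the same price. The contracts therefore have to be designed together.

Yang, Callaway and Tomlin \cite{YCT} formulated this task as a first-best dynamic contract problem with constraints on the mean and the variance of each customer's payoff; see also \cite{YCT2}. Their main result \cite[Theorem 2]{YCT} obtains an optimal contract from any solution of an auxiliary problem with $3n+1$ states, $4n$ additional unbounded controls and $n$ almost-sure terminal constraints. The existence of a solution is assumed, and the authors regard direct computation as infeasible for $n>1$. For larger populations they design each contract as if its customer were alone, and they assess the loss \emph{a posteriori}.

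Other work on demand response contracts treats moral hazard, for one consumer \cite{APT} or for a continuum of consumers with common noise \cite{EHMP}, and describes risk attitudes by utility functions. A variance limit appears in the static two-party insurance problem of Chi, Zhou and Zhuang \cite{CZZ}. Their first-order condition makes marginal utility affine in the transferred risk. Our compensation formula is a conditional, many-agent version of that condition.

Price decomposition is a standard approach to large stochastic control problems \cite{BCG}. For independent noises and a smooth convex coupling cost, its loss is $O(1/n)$ per agent \cite{Seguret}. In nonconvex problems, Shapley--Folkman estimates bound the duality gap in terms of the dimension of the coupling \cite{AE}, which is infinite here. The closest result to ours is due to Bonnans, Liu, Oudjane, Pfeiffer and Wan \cite{BLOPW}. By sampling from a randomized relaxation, they obtain a gap of $O(1/n)$ per agent in any Hilbert space, provided that the cost of the average contribution has a Lipschitz gradient uniformly in $n$. With a fixed risk aversion $\theta$, the corresponding function here has curvature of order $n\theta$, and it is not even finite on all of $L^2$.

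In this paper, we show that the variance limits make up for the missing smoothness. Under Assumption \ref{ass} below (risk aversion, a moment bound, and some positive variance limit), we prove two theorems. Theorem \ref{comp} solves for the compensation. It gives an exact reformulation for every $n$ with none of the auxiliary states, controls or terminal constraints of \cite{YCT}. Theorem \ref{main}, the main result, decomposes the problem across agents. The decomposition is exact for concave models. Without concavity, its \emph{total} gap is bounded independently of $n$ for agents of bounded size whose average permitted standard deviation stays away from zero.

The idea is as follows. Selecting one control per agent from a mixture, as in \cite{BLOPW}, creates an error of size $\sqrt n$ that depends only on the common noise. The principal can pass this error to the agents. If it is nearly orthogonal to the risk that they already carry, it uses only $\sqrt{n^2+n}-n=O(1)$ of their joint capacity. We arrange this by dependent rounding \cite{Srinivasan}.

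Section \ref{setting} states the problem. Section \ref{sec:comp} determines the compensation. Section \ref{design} proves the decomposition and its sharpness. Section \ref{application} applies the results to direct load control, and gives conditions under which the uncoordinated design of \cite{YCT} loses at least a multiple of $n^2$.

\section{The Setting}\label{setting}

\subsection{Prices, Loads and Payoffs}

We use the model of \cite{YCT}. Let $W^0,\dots,W^n$ be independent standard Brownian motions on $[0,T]$. The energy price $\lambda_t=e^{w_t}$ and the state of load $i$ follow
\[
dw_t=r_0(\nu(t)-w_t)\,dt+\sigma_0(t)\,dW^0_t,\qquad dx^i_t=f_i(t,x^i_t,u^i_t)\,dt
\]
from deterministic initial values. Here $\nu$ and $\sigma_0$ are bounded, and $f_i$ is continuous and uniformly Lipschitz in $x$. The set $\mathbb U^i$ consists of the controls that are progressively measurable with respect to $(W^0,W^i)$ and take values in a nonempty compact set $\mathcal U^i\subset\mathbb R$. Let $\G$ and $\mathcal F^i$ be the $\sigma$-fields generated by $W^0$ and by $(W^0,W^i)$ on $[0,T]$.

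Agent $i$ receives an $\mathcal F^i$-measurable compensation $C^i$. The payoffs of this agent and of the principal are
\[
J^A_i=A_i(u^i)+C^i,\qquad J^P=\sum_i\big(P_i(u^i)-C^i\big),
\]
where
\[
A_i(u^i)=\int_0^T r^A_i(t,x^i_t,u^i_t)\,dt+\int_0^T\sigma^A_i(t)\,dW^i_t,\qquad
P_i(u^i)=\int_0^T r^P_i(t,w_t,x^i_t,u^i_t)\,dt+\int_0^T\sigma^P_i(t,w_t)\,dW^i_t.
\]
The coefficients are Borel functions for which these integrals exist. We call $X_i(u^i):=A_i(u^i)+P_i(u^i)$ the \emph{surplus} of agent $i$.

\subsection{Risk-Limiting Dynamic Contracts}

Write $\R(\xi):=-\theta^{-1}\log\E[e^{-\theta\xi}]$. Given participation payoffs $b_i$ and risk shares $S_i\ge0$, the design problem is
\begin{equation}\label{opt}
\sup_{C,u}\ \R(J^P)\quad\text{subject to}\quad \E[J^A_i]\ge b_i,\quad \operatorname{Var}[J^A_i]\le S_i,\quad i=1,\dots,n.
\end{equation}
Lowering $C^i$ by a constant benefits the principal and preserves variances, so we may take $\E[J^A_i]=b_i$. Let $s_i:=\sqrt{S_i}$ and let $\|\cdot\|$ denote the $L^2$ norm. The feasible compensations are then
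\begin{equation}\label{C}
C^i=b_i+Y_i-A_i(u^i),\qquad Y_i\in\Y_i:=\{Y\in L^2(\mathcal F^i):\E Y=0,\ \|Y\|\le s_i\}.
\end{equation}
We omit the constant $-\sum_i b_i$ from the principal's objective throughout, and define
\[
V(u):=\sup_{Y_i\in\Y_i}\R\Big(\sum_i(X_i(u^i)-Y_i)\Big),\qquad V^*:=\sup_u V(u).
\]

Set $\E_0:=\E[\,\cdot\mid\G]$ and $\R_0(\xi):=-\theta^{-1}\log\E_0[e^{-\theta\xi}]$. The following assumption is in force unless stated otherwise.

\begin{assumption}\label{ass}
We have $\theta>0$ and $s:=\sum_i s_i>0$. Each $X_i(u^i)$ is integrable, and there are constants $M_i>0$ such that
\[
\big\|\max\{|\R_0(X_i(u^i))|,\,|\E_0X_i(u^i)|\}\big\|_{L^4}\le M_i\qquad\text{for all }u^i\in\mathbb U^i.
\]
\end{assumption}

Section \ref{application} verifies the moment bound for direct load control. The risk-seeking case is excluded because its value is $+\infty$ once some $s_i>0$. Indeed, for $\theta<0$, choose $c>0$ and events $I\in\mathcal F^i$ of probability $p\downarrow0$ on which $\E[e^{|\theta|\sum_jX_j}\mid\mathcal F^i]\ge c$. With $Y_i=s_i(p-1_I)/\sqrt p$ and all other $Y_j=0$, the exponential moment is at least $cp\,e^{|\theta|s_i(1-p)/\sqrt p}\to\infty$.

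Our bounds involve the constants
\begin{equation}\label{const}
M:=\sum_iM_i,\qquad a:=M/s,\qquad \ell:=a(a+2),\qquad B:=\max_i(M_i+s_i).
\end{equation}

\section{Optimal Risk-Limiting Compensation}\label{sec:comp}

The map $\R_0$ is monotone and concave, is bounded above by $\E_0$, and commutes with the addition of $\G$-measurable variables. The $\mathcal F^i$ are conditionally independent given $\G$, so
\begin{equation}\label{tower}
\R\Big(\sum_i\xi_i\Big)=\R\Big(\sum_i\R_0(\xi_i)\Big)\qquad\text{for $\mathcal F^i$-measurable }\xi_i.
\end{equation}
For a probability density $q\in L^2$, put $H(q):=\theta^{-1}\E[q\log q]$. This function is finite, nonnegative, strictly convex and lower semicontinuous. Jensen's inequality gives the Gibbs inequality
\begin{equation}\label{gibbs}
\R(\xi)\le\E[q\xi]+H(q)\qquad\text{whenever }\xi^+\in L^2.
\end{equation}

A \emph{price} is an element of $\Q:=\{q\in L^2(\G):q\ge0,\ \E q=1\}$. It assigns a weight to each path of the common noise. The single-agent values at price $q$ are
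\begin{equation}\label{single}
h_i(u^i,q):=\sup_{Y\in\Y_i}\E\big[q\,\R_0(X_i(u^i)-Y)\big],\qquad h_i(q):=\sup_{u^i\in\mathbb U^i}h_i(u^i,q).
\end{equation}
The expectations exist in $[-\infty,\infty)$ because $\R_0\le\E_0$. Define
\[
D(u,q):=H(q)+\sum_ih_i(u^i,q),\qquad D(q):=H(q)+\sum_ih_i(q),\qquad D^*:=\inf_{q\in\Q}D(q).
\]
We also write $t_q:=\|q-1\|$ and $e_q:=(1-q)/t_q$, with $e_q=0$ if $t_q=0$. Thus $\E e_q=0$, $\|e_q\|\le1$ and $\E[qe_q]=-t_q$. Let $\Q_\ell:=\{q\in\Q:t_q\le\ell\}$.

Call a pair $(u^i,Y)\in\mathbb U^i\times\Y_i$ \emph{regular} if $\psi:=\R_0(X_i(u^i)-Y+\E_0Y)$ satisfies
\[
\R_0(X_i(u^i))\le\psi\le\E_0X_i(u^i).
\]
For such a pair, $\|\psi\|_{L^4}\le M_i$ and $\|\R_0(X_i(u^i)-Y)\|\le M_i+s_i$. The first lemma shows that only regular pairs and prices in $\Q_\ell$ are needed.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] For every $(u^i,Y)\in\mathbb U^i\times\Y_i$ there is a regular pair $(u^i,Y')$ with $\R_0(X_i(u^i)-Y')\ge\R_0(X_i(u^i)-Y)$.
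\item[(b)] $V(u)\le D(u,q)\le D(q)$ for all $u$ and all $q\in\Q$.
\item[(c)] Each of $D(u,\cdot)$ and $D(\cdot)$ has a unique minimizer on $\Q$. It lies in $\Q_\ell$, and the minimum lies in $[-(1+a)M,M]$. Moreover, $\|q\|_{L^{4/3}}\le1+a$ on $\Q_\ell$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Write $X=X_i(u^i)$, $Z=Y-\E_0Y$ and $I=\{\R_0(X-Z)\ge\R_0(X)\}\in\G$. Set $Y'=\E_0Y+Z1_I$. By orthogonality, $Y'\in\Y_i$. The associated variable is $\psi=\max\{\R_0(X-Z),\R_0(X)\}\le\E_0X$.

(b) This follows from \eqref{tower} and \eqref{gibbs}.

(c) By (a), the functions in \eqref{single} are suprema of uniformly bounded linear functionals of $q$. Hence $D(u,\cdot)$ and $D(\cdot)$ are finite, strictly convex and weakly lower semicontinuous. Also $D(u,1)\le D(1)\le M$. Interpolation gives $\|q\|_{L^{4/3}}\le(\E q)^{1/2}\|q\|^{1/2}\le\sqrt{1+t_q}$. Taking $Y=s_ie_q$ in \eqref{single} and using H\"older's inequality, we get
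\begin{equation}\label{coercive}
D(q)\ge D(u,q)\ge st_q-M\sqrt{1+t_q}.
\end{equation}
If $D(u,q)\le M$, then $t_q\le a(1+\sqrt{1+t_q})$. This is equivalent to $\sqrt{1+t_q}\le1+a$, that is, to $t_q\le\ell$. The set $\Q_\ell$ is weakly compact, so the minima are attained there. Their lower bound follows from \eqref{coercive}.
\end{IEEEproof}

Let $\mathsf W$ be Lambert's function, the inverse of $y\mapsto ye^y$ on $(0,\infty)$.

\begin{theorem}\label{comp}
Under Assumption \ref{ass}, fix $u$, write $X_i=X_i(u^i)$, and let $q$ minimize $D(u,\cdot)$. Then $V(u)$ is attained, $V(u)=D(u,q)$, and $q>0$ a.s. For every maximizer $Y$, each $Y_i$ attains $h_i(u^i,q)$, and
\begin{equation}\label{clear}
\sum_i\R_0(X_i-Y_i)=V(u)-\theta^{-1}\log q.
\end{equation}
Moreover, each agent with $s_i>0$ is in one of two cases:
\begin{enumerate}
\item[(i)] $q\equiv1$ and $X_i-Y_i$ is $\G$-measurable;
\item[(ii)] for a constant $\kappa_i>0$ and a $\G$-measurable variable $N_i$,
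\begin{equation}\label{lambert}
Y_i=\kappa_i-\theta^{-1}\mathsf W\big(e^{\theta(N_i-X_i)}\big),\qquad \E_0Y_i=\kappa_i(1-q),\qquad\|Y_i\|=s_i.
\end{equation}
\end{enumerate}
The equations \eqref{lambert} determine $Y_i$ uniquely. In particular, the maximizer is unique if $q\not\equiv1$.
\end{theorem}

\begin{IEEEproof}
\emph{Existence.} Let $\Phi(Y):=\E\exp(-\theta\sum_i(X_i-Y_i))$. This function is convex, and it is lower semicontinuous by Fatou's lemma. It therefore attains its minimum on the weakly compact set $\prod_i\Y_i$. To see that the minimum is finite, choose $z$ so large that the negative part $\xi:=(\sum_i\R_0(X_i)+z)^-$ has $\|\xi\|\le s$. Then $Y_i=(s_i/s)(\E\xi-\xi)$ is feasible and $\sum_i\R_0(X_i-Y_i)\ge-z-s$. Now apply \eqref{tower}.

\emph{First-order condition.} Let $Y$ minimize $\Phi$, and put $m_i:=\E_0e^{-\theta(X_i-Y_i)}>0$. Since $\E\prod_im_i=\Phi(Y)<\infty$, each $m_i$ is finite. Define
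\[
\tilde q:=\frac{\prod_jm_j}{\Phi(Y)},\qquad \Lambda_i:=\frac{\tilde q\,e^{-\theta(X_i-Y_i)}}{m_i}.
\]
Then $\tilde q>0$, $\E\tilde q=1$, $\E_0\Lambda_i=\tilde q$, and \eqref{clear} holds with $\tilde q$ in place of $q$.

Fix $i$ with $s_i>0$, and let $\zeta$ be bounded, centered and $\mathcal F^i$-measurable. Replacing $Y_i$ by $Y_i+\tau\zeta$ multiplies $\Phi(Y)$ by $\E[\Lambda_ie^{\theta\tau\zeta}]$. Hence $\E[\Lambda_i\zeta]\ge0$ whenever the replacement is feasible for small $\tau>0$. If $\|Y_i\|<s_i$, this applies to every $\zeta$, so $\Lambda_i=1$. If $\|Y_i\|=s_i$, it applies whenever $\E[Y_i\zeta]<0$. A linear form that is nonnegative on an open half-space is a nonpositive multiple of the form that defines the half-space by being negative. Thus $\Lambda_i+\beta_iY_i$ is constant for some $\beta_i\ge0$. In both cases,
\begin{equation}\label{foc}
\Lambda_i=1-\beta_iY_i,\qquad\beta_i\ge0,\qquad\beta_i(s_i-\|Y_i\|)=0.
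\end{equation}
Since some $s_i$ is positive, $\tilde q=\E_0\Lambda_i\in L^2$. Therefore $\tilde q\in\Q$.

\emph{Verification.} Each $\E[\tilde q\R_0(X_i-Y_i)]$ is less than $+\infty$, and their sum is $V(u)-H(\tilde q)$, so all are finite. Let $s_i>0$ and $Y'\in\Y_i$. Jensen's inequality for the conditional density $\Lambda_i/\tilde q$ gives
\[
\E_0e^{-\theta(X_i-Y')}=m_i\,\E_0\big[(\Lambda_i/\tilde q)e^{\theta(Y'-Y_i)}\big]\ge m_i\exp\big(\theta\,\E_0[\Lambda_i(Y'-Y_i)]/\tilde q\big).
\]
Taking logarithms, integrating against $\tilde q$ and using \eqref{foc}, we obtain
\begin{equation}\label{verify}
\E[\tilde q\R_0(X_i-Y')]\le\E[\tilde q\R_0(X_i-Y_i)]-\beta_i\big(S_i-\E[Y_iY']\big).
\end{equation}
By the Cauchy--Schwarz inequality, $Y_i$ attains $h_i(u^i,\tilde q)$, and it is the only maximizer if $\beta_i>0$. If $s_i=0$, then $\Y_i=\{0\}$ and attainment is trivial. It follows that $D(u,\tilde q)=V(u)$, so $\tilde q=q$ by Lemma \ref{basic}.

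\emph{The formula.} If $\beta_i=0$, then $\Lambda_i=1$, which gives (i). Otherwise set $\kappa_i=1/\beta_i$ and $N_i=\kappa_i+\theta^{-1}\log(\theta\kappa_iq/m_i)$. The first equation in \eqref{foc} becomes
\[
\theta(\kappa_i-Y_i)\,e^{\theta(\kappa_i-Y_i)}=e^{\theta(N_i-X_i)},
\]
and \eqref{lambert} follows. Conversely, consider any solution of \eqref{lambert}. Then $1-Y_i/\kappa_i$ is a $\G$-measurable multiple of $e^{-\theta(X_i-Y_i)}$ with conditional mean $q$. This is \eqref{foc} with $\beta_i=1/\kappa_i>0$. By \eqref{verify}, $Y_i$ is the unique maximizer for $h_i(u^i,q)$.
\end{IEEEproof}

In case (ii), the agent's payoff stays below $b_i+\kappa_i$, and it depends on the other agents only through $q$. The exposures $\E_0Y_i$ of all such agents to the common noise are proportional to each other.

\begin{cor}\label{reform}
Under Assumption \ref{ass}, $(C,u)$ solves \eqref{opt} if and only if $u$ maximizes $\min_{q\in\Q_\ell}D(u,q)$ and $C$ is given by \eqref{C} for a maximizer $Y$ in Theorem \ref{comp}.
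\end{cor}

\section{Contract Design by Price Decomposition}\label{design}

Exchanging the maximum and the minimum in Corollary \ref{reform} gives $D^*$. After this exchange, the controls as well as the compensations are chosen agent by agent. We now bound the cost of the exchange by constructing a contract.

\subsection{Price Iteration}

Fix an integer $K\ge1$ and a tolerance $\varepsilon>0$. Set $q_1=1$ and $\eta=\ell/((M+s)\sqrt K)$. For $k=1,\dots,K$, perform two steps.
\begin{enumerate}
\item For each $i$ separately, find a regular pair $(u_{ik},Y_{ik})$ such that
\[
\E\big[q_k\R_0(X_i(u_{ik})-Y_{ik})\big]\ge h_i(q_k)-\varepsilon/n.
\]
\item Set $g_k:=\sum_i\R_0(X_i(u_{ik})-Y_{ik})$ and
\[
q_{k+1}:=\arg\min_{q\in\Q_\ell}\Big\{\E[qg_k]+H(q)+\frac{\|q-q_k\|^2}{2\eta}\Big\}.
\]
\end{enumerate}
This is a composite subgradient method, and the next lemma follows its standard analysis \cite{Duchi}. Put
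\[
\bar g:=\frac1K\sum_kg_k,\qquad\delta:=\varepsilon+\frac{\ell(M+s)}{\sqrt K}.
\]

\begin{lemma}\label{regret}
For every $q\in\Q_\ell$, we have $\E[q\bar g]+H(q)\ge D^*-\delta$.
\end{lemma}

\begin{IEEEproof}
Strong convexity of the update gives
\[
\E[q_{k+1}g_k]+H(q_{k+1})+\frac{\|q_{k+1}-q_k\|^2+\|q-q_{k+1}\|^2}{2\eta}\le\E[qg_k]+H(q)+\frac{\|q-q_k\|^2}{2\eta}.
\]
Regularity gives $\|g_k\|\le M+s$, so
\[
\E[(q_k-q_{k+1})g_k]\le\frac{\|q_{k+1}-q_k\|^2}{2\eta}+\frac\eta2(M+s)^2.
\]
Add the two inequalities and average over $k$. Since $H(q_1)=0\le H(q_{K+1})$,
\[
\frac1K\sum_k\big(\E[q_kg_k]+H(q_k)\big)\le\E[q\bar g]+H(q)+\frac{\ell^2}{2\eta K}+\frac\eta2(M+s)^2.
\]
Each summand on the left is at least $D(q_k)-\varepsilon\ge D^*-\varepsilon$.
\end{IEEEproof}

\subsection{Selecting One Control for Each Agent}

Each agent now has $K$ candidate controls. We choose among them with a variant of the pairwise rounding of \cite{Srinivasan}, which keeps one scalar sum almost fixed. The choice is made once, at the design stage, so the resulting contract is not randomized. We write $\mathbf E$ for the expectation over this choice.

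\begin{lemma}\label{round}
For $i\le n$ and $k\le K$, let $\psi_{ik}\in L^2$ and $\phi_{ik}\in\mathbb R$ satisfy $\|\psi_{ik}\|\le M_i$ and $|\phi_{ik}|\le B$. In at most $nK$ steps one can draw indices $k_1,\dots,k_n$, each uniform on $\{1,\dots,K\}$, such that
\[
\Delta:=\sum_i\psi_{ik_i}-\frac1K\sum_{i,k}\psi_{ik},\qquad\varphi:=\sum_i\phi_{ik_i}-\frac1K\sum_{i,k}\phi_{ik}
\]
satisfy $\mathbf E\|\Delta\|^2\le2\sum_iM_i^2$ and $\mathbf E|\varphi|\le B$.
\end{lemma}

\begin{IEEEproof}
Start with the probability vectors $\pi_i=(1/K,\dots,1/K)$. Suppose that two of them each have at least two positive entries. Choose two positive entries in each. Transfers of mass within these two pairs form a two-dimensional space, so some nonzero direction preserves $\sum_{i,k}\pi_{ik}\phi_{ik}$. Move to one of the two endpoints of the maximal feasible segment in that direction, with probabilities that make the mean displacement zero. At least one more entry becomes zero. Repeat until at most one vector is not a point mass, and finally sample from that vector.

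The vectors $\pi_i$ are martingales, so each $k_i$ is uniform. Only the last step contributes to $\varphi$. Conditionally on the earlier steps, $\varphi$ is the centered version of a variable bounded by $B$, and therefore $\mathbf E\varphi^2\le B^2$.

At each step, at most two of the martingales $\sum_k\pi_{ik}\psi_{ik}$ move. The squared norm of the increment of their sum is thus at most twice the sum of the squared norms of their increments. Orthogonality of martingale increments gives
\[
\mathbf E\|\Delta\|^2\le2\sum_i\mathbf E\Big\|\psi_{ik_i}-\frac1K\sum_k\psi_{ik}\Big\|^2\le2\sum_iM_i^2.
\]
\end{IEEEproof}

To apply the lemma, separate each candidate's individual risk from its common risk:
\[
Z_{ik}:=Y_{ik}-\E_0Y_{ik},\qquad\psi_{ik}:=\R_0(X_i(u_{ik})-Z_{ik}),\qquad\rho_{ik}:=\sqrt{S_i-\|Z_{ik}\|^2}.
\]
The number $\rho_{ik}$ is the capacity left for common risk, and $\|\E_0Y_{ik}\|\le\rho_{ik}\le s_i$. Let
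\[
F:=\frac1K\sum_{i,k}\E_0Y_{ik},\qquad\bar R:=\frac1K\sum_{i,k}\rho_{ik},\qquad e:=F/\bar R,
\]
with $e=0$ if $\bar R=0$. Then $F=\bar Re$, $\E e=0$ and $\|e\|\le1$. Apply Lemma \ref{round} with $\phi_{ik}:=\E[e\psi_{ik}]-\rho_{ik}$, and set $\hat u^i:=u_{ik_i}$. The contract consists of $\hat u$ and an optimal compensation from Theorem \ref{comp}. It satisfies every constraint in \eqref{opt}, whichever indices are drawn.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\Gamma:=(3a+1)\ell B$, with the constants \eqref{const}.
\begin{enumerate}
\item[(a)] The selected control satisfies $\mathbf E\,V(\hat u)\ge D^*-\Gamma-\delta$. Consequently,
\[
0\le D^*-V^*\le\Gamma.
\]
\item[(b)] Suppose that each $\mathcal U^i$ is an interval and that each $u^i\mapsto X_i(u^i)$ is concave in the almost-sure order. Then $\bar u^i:=K^{-1}\sum_ku_{ik}$ satisfies $V(\bar u)\ge D^*-\delta$, and $V^*=D^*$. If each $X_i$ is also continuous from $L^2(dt\otimes\mathbb P)$ to convergence in probability, an optimal contract exists.
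\item[(c)] Suppose that $V^*=D^*$, and let $q^*$ minimize $D$. A pair $(u,Y)$ is optimal if and only if each $(u^i,Y_i)$ attains $h_i(q^*)$ and $\sum_i\R_0(X_i(u^i)-Y_i)+\theta^{-1}\log q^*$ is a finite constant.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Fix the drawn indices and drop them from the notation. Write $X_i=X_i(\hat u^i)$, $\Psi=\sum_i\psi_i$, $R=\sum_i\rho_i\le s$ and $d=\|\Delta\|$. By the definitions,
\[
\Psi=\bar g+F+\Delta,\qquad\bar R+\E[e\Delta]=R+\varphi.
\]

We first estimate the common risk that has to be absorbed:
\[
\|F+\Delta-\E\Delta\|^2\le\bar R^2+2\bar R\,\E[e\Delta]+d^2\le(R+\varphi)^2+d^2.
\]
Fix $q\in\Q_\ell$. Since $F+\Delta-\E\Delta$ is centered, the Cauchy--Schwarz inequality gives
\begin{equation}\label{need}
\E[q\Psi]\ge\E[q\bar g]+\E\Delta-t_q\big(\sqrt{R^2+d^2}+|\varphi|\big).
\end{equation}

Next we make room for this risk by slightly shrinking each individual exposure. Set
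\[
\alpha:=\frac{s}{\sqrt{s^2+d^2}},\qquad\rho_i':=\sqrt{\alpha^2\rho_i^2+(1-\alpha^2)S_i},\qquad Y_i':=\alpha Z_i+\rho_i'e_q.
\]
As $\E_0Z_i=0$, we have $\|Y_i'\|^2\le\alpha^2(S_i-\rho_i^2)+(\rho_i')^2=S_i$, so $Y_i'\in\Y_i$. Also,
\[
(1-\alpha)\sqrt{s^2+d^2}=\sqrt{s^2+d^2}-s\le\frac{d^2}{2s},\qquad 1-\alpha\le\frac{d^2}{2s^2}.
\]
The triangle inequality in $\mathbb R^2$, the identity $(1-\alpha^2)s^2=\alpha^2d^2$ and the bound $R\le s$ yield
\begin{equation}\label{room}
\sum_i\rho_i'\ge\sqrt{\alpha^2R^2+(1-\alpha^2)s^2}=\alpha\sqrt{R^2+d^2}\ge\sqrt{R^2+d^2}-\frac{d^2}{2s}.
\end{equation}
By concavity of $\R_0$,
\[
\R_0(X_i-Y_i')\ge\psi_i-(1-\alpha)\big(\psi_i-\R_0(X_i)\big)-\rho_i'e_q.
\]
Regularity and Lemma \ref{basic}(c) give $\E[q(\psi_i-\R_0(X_i))]\le2(1+a)M_i$. Therefore
\begin{equation}\label{shrink}
\sum_ih_i(\hat u^i,q)\ge\E[q\Psi]-\frac{a(1+a)d^2}{s}+t_q\sum_i\rho_i'.
\end{equation}

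Insert \eqref{need} and \eqref{room} into \eqref{shrink}. The terms $t_q\sqrt{R^2+d^2}$ cancel. Since $t_q\le\ell$ and $a(1+a)\le\ell$, Lemma \ref{regret} gives
\[
D(\hat u,q)\ge D^*-\delta+\E\Delta-\frac{3\ell d^2}{2s}-\ell|\varphi|.
\]
The right side does not depend on $q$. By Theorem \ref{comp} and Lemma \ref{basic}(c), the minimum of the left side over $\Q_\ell$ is $V(\hat u)$. Lemma \ref{round} gives $\mathbf E[\E\Delta]=0$, $\mathbf Ed^2\le2MB$ and $\mathbf E|\varphi|\le B$. Hence
\[
\mathbf E\,V(\hat u)\ge D^*-\delta-3a\ell B-\ell B.
\]
Finally, $V(\hat u)\le V^*\le D^*$ by Lemma \ref{basic}(b), and $\delta$ can be made arbitrarily small.

(b) Let $\bar Y_i=K^{-1}\sum_kY_{ik}\in\Y_i$. Concavity gives $\sum_i\R_0(X_i(\bar u^i)-\bar Y_i)\ge\bar g$. By Lemma \ref{regret}, $D(\bar u,q)\ge D^*-\delta$ on $\Q_\ell$. Thus $V(\bar u)\ge D^*-\delta$, and letting $\delta\to0$ gives $V^*=D^*$. Under the continuity hypothesis, $\E\exp(-\theta\sum_i(X_i(u^i)-Y_i))$ is jointly convex and, by Fatou's lemma, lower semicontinuous in $(u,Y)$. The feasible set is closed, bounded and convex in a Hilbert space, so the minimum is attained.

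(c) If $(u,Y)$ is optimal, then $V(u)\le D(u,q^*)\le D(q^*)=V(u)$. Thus $q^*$ minimizes $D(u,\cdot)$, and $h_i(u^i,q^*)=h_i(q^*)$ for each $i$. Theorem \ref{comp} gives both conditions. Conversely, suppose they hold, and call the constant $c$. By \eqref{tower}, the principal's value is $c$. Integrating the constant against $q^*$ gives $c=D(q^*)=V^*$.
\end{IEEEproof}

Suppose that $M_i,s_i\le\bar m$ for all $i$ and that $s/n\ge\underline s>0$. Then $a\le\bar m/\underline s$ and $B\le2\bar m$, so $\Gamma$ is bounded independently of $n$. The agents may all be different, and some may refuse all risk. The expected loss per agent is at most
\[
\frac{\Gamma+\varepsilon}{n}+\frac{\ell B}{\sqrt K}.
\]
The method solves $nK$ problems of the form \eqref{single}, makes $K$ convex price updates, and ends with the convex compensation problem of Theorem \ref{comp}. Each problem \eqref{single} involves only $(W^0,W^i)$. Because $q$ depends on the path of $W^0$, we do not claim that it reduces to a three-dimensional Hamilton--Jacobi--Bellman equation, as the uncoordinated problem in \cite{YCT} does.

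\subsection{Sharpness}

The next result shows that $\Gamma$ cannot be replaced by a bound that tends to zero with $n$, and that a bounded gap depends on the risk shares.

\begin{proposition}\label{sharp}
Fix $\theta>0$. For each $n$ there is a model as in Section \ref{setting}, with $|X_i|\le4$, such that
\begin{enumerate}
\item[(a)] if all $S_i=1$, then $\liminf_n(D^*-V^*)\ge1/4$;
\item[(b)] if all $S_i=0$, then $\liminf_n(D^*-V^*)/n\ge\min\{1/2,\theta/4\}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Take $T=3$, $r_0=w_0=0$ and $\sigma_0=1_{[1,2]}$. Then $w_t=w_2$ on $[2,3]$, and $w_2$ is standard normal. Choose Borel functions $\chi_j:\mathbb R\to\{-1,1\}$ such that $\omega_j:=\chi_j(w_2)$, $0\le j\le n$, are independent fair signs. Let $\mathcal U^i=[-1,1]$, $x^i_0=0$, $f_i=2(1-t)^+u$ and
\[
r^P_i=1_{[2,3]}(t)\big(2\chi_0(w)+x\chi_i(w)+x^2-1\big).
\]
Set the other payoff coefficients to zero. With $\xi_i:=x^i_1\in[-1,1]$, we have
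\[
X_i=2\omega_0+\xi_i\omega_i+\xi_i^2-1.
\]
Under any controls, $(\xi_1,\dots,\xi_n)$ is independent of the signs. Let $S\in\{0,1\}$ be the common risk share.

Averaging over the two controls $u^i\equiv\pm1$, with $Y=S\omega_0$, gives $h_i(q)\ge(2-S)\E[q\omega_0]$. By \eqref{gibbs},
\[
D^*\ge\R\big((2-S)n\omega_0\big)=-(2-S)n+\theta^{-1}\log2-o(1).
\]

To bound $V^*$, fix any $(u,Y)$ and $\tau\in[0,1]$, and consider the density
\[
G:=(1-\omega_0)\prod_{i=1}^n(1-\tau\xi_i\omega_i).
\]
It satisfies $\E G^2\le2e^{n\tau^2}$. Hence $\E[G\log G]\le\log2+n\tau^2$ and $\|G-1\|\le(2e^{n\tau^2}-1)^{1/2}\le e^{n\tau^2}$. Furthermore,
\[
\E[GX_i]=-3+(1-\tau)\E\xi_i^2\le-2-\tau,\qquad-\E[GY_i]\le Se^{n\tau^2}.
\]
Applying \eqref{gibbs} with $G$ and comparing with the bound on $D^*$, we get
\[
D^*-V^*\ge n\tau-Sn(e^{n\tau^2}-1)-n\tau^2/\theta-o(1).
\]
Take $\tau=1/(2n)$ for (a) and $\tau=\min\{1,\theta/2\}$ for (b).
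\end{IEEEproof}

This example uses general running payoffs. It does not establish sharpness within the narrower class considered next.

\section{Application to Direct Load Control}\label{application}

\subsection{General and Thermostatic Loads}

In the direct load control model of \cite{YCT},
\[
r^P_i=(\mu_i-\lambda_t)(u^i_t+l_i)+\lambda_tp_i,\quad\sigma^P_i=(\mu_i-\lambda_t)\tilde\sigma_i,\quad r^A_i=r_i(x^i_t,u^i_t)-\mu_i(u^i_t+l_i),\quad\sigma^A_i=-\mu_i\tilde\sigma_i.
\]
The tariff $\mu_i$, load forecast $l_i$, day-ahead purchase $p_i$ and forecast volatility $\tilde\sigma_i$ are taken to be bounded functions of time. The comfort function $r_i$ is locally bounded. The surplus is
\begin{equation}\label{dlc}
X_i(u^i)=\int_0^T\big[r_i(x^i_t,u^i_t)-\lambda_t(u^i_t+l_i-p_i)\big]dt-\int_0^T\lambda_t\tilde\sigma_i\,dW^i_t.
\end{equation}
We call a load \emph{thermostatic} if $f_i=\alpha_i(\Theta_i(t)-x)-\alpha_i'u$, with constants $\alpha_i,\alpha_i'$, and $r_i$ is a concave function of $x$ alone. This includes Examples 1 and 2 of \cite{YCT}.

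\begin{proposition}\label{thermo}
Consider \eqref{dlc} with $\theta>0$ and $s>0$.
\begin{enumerate}
\item[(a)] Assumption \ref{ass} holds. If the customers' data obey common bounds, so do the $M_i$.
\item[(b)] For thermostatic loads with $\mathcal U^i=[0,U_i]$, an optimal contract exists and $V^*=D^*$.
\item[(c)] For thermostatic loads with $\mathcal U^i=\{0,U_i\}$, the values $V^*$ and $D^*$ are the same as in (b). In particular, they are equal.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) Since $w$ is a continuous Gaussian process, $\lambda^*:=\sup_t\lambda_t$ has moments of all orders. By Gronwall's inequality, $x^i$ is bounded by a constant independent of the control. For some constant $c_i>0$, the first integral in \eqref{dlc} is therefore bounded by $c_i(1+\lambda^*)$ in absolute value. Given $\G$, the second is centered Gaussian, with variance at most $c_i(\lambda^*)^2$ after enlarging $c_i$. Thus
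\[
-c_i\big(1+\lambda^*+\tfrac\theta2(\lambda^*)^2\big)\le\R_0(X_i)\le\E_0X_i\le c_i(1+\lambda^*),
\]
and we can take $M_i=c_i\|1+\lambda^*+\frac\theta2(\lambda^*)^2\|_{L^4}$.

(b) The state is affine in the control, so $X_i$ is concave. Since $r_i$ is locally Lipschitz, $|X_i(u)-X_i(u')|$ is at most a constant times $(1+\lambda^*)\int_0^T|u_t-u_t'|\,dt$. Theorem \ref{main}(b) applies.

(c) We use delayed pulse-width modulation. Divide $[0,T]$ into intervals of length $\tau$, and let $u$ take values in $[0,U_i]$. Define $u^\tau$ to be OFF on the first interval. On each later interval it is ON just long enough to deliver the energy that $u$ used on the preceding one. This control is admissible, and $|\int_0^t(u^\tau-u)|\le2\tau U_i$ for all $t$. Integration by parts in the solution formula for the state shows that the two states differ by $O(\tau)$, uniformly. The energy costs differ by at most
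\[
U_i\Big(T\sup_{|t-t'|\le2\tau}|\lambda_t-\lambda_{t'}|+\tau\lambda^*\Big).
\]
Hence $|X_i(u^\tau)-X_i(u)|\le\epsilon_{i,\tau}$ for a $\G$-measurable variable with $\|\epsilon_{i,\tau}\|\to0$, by dominated convergence. It follows that $|h_i(u^\tau,q)-h_i(u,q)|\le\|q\|\,\|\epsilon_{i,\tau}\|$. The two control sets therefore give the same function $D$. The convergence is uniform on $\Q_\ell$, so they also give the same $V^*$ by Theorem \ref{comp}.
\end{IEEEproof}

\subsection{Comparison to Uncoordinated Contract Design}

The approximation in \cite[Section IV-B]{YCT} gives each customer a contract that is optimal for $n=1$. Such a contract can leave the principal an unbounded exposure to price spikes, and these exposures add up.

\begin{proposition}\label{loss}
Consider \eqref{dlc} with $\theta>0$ and identical customers. Suppose that $\mathcal U^i\subset[0,\infty)$, that $l_i-p_i\ge c>0$, and that $\bar w:=T^{-1}\int_0^Tw_t\,dt$ has variance $v>0$. Let $(u,Y)$ be optimal for $n=1$, with $0<S_1<\operatorname{Var}X_1(u)$. If all $n$ customers receive this contract, the principal's value is at most
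\[
-\frac{v}{2\theta}\,n^2+O(n),
\]
whereas $|V^*|=O(n)$.
\end{proposition}

\begin{IEEEproof}
The ratio $a$ does not depend on $n$, so $|V^*|=O(n)$ by Lemma \ref{basic}(c) and Theorem \ref{comp}.

Let $V_1$ and $q$ be the value and the price in Theorem \ref{comp} for $n=1$, and write $X=X_1(u)$. Equation \eqref{foc} reads
\[
\Lambda=e^{-\theta(X-Y-V_1)}=1-\beta Y.
\]
If $\beta=0$, then $Y=X-V_1$, which violates the variance limit. Hence $\beta>0$, and
\[
V_1-X=\theta^{-1}\log\Lambda-Y\le(\theta^{-1}+\beta^{-1})(\Lambda-1).
\]
By \eqref{dlc} and Jensen's inequality, $\E_0X\le c_1-cTe^{\bar w}$ for a constant $c_1$. Since $q=\E_0\Lambda$, there are constants $c_2>0$ and $c_3$ such that $q\ge c_2e^{\bar w}$ on $\{\bar w\ge c_3\}$. As $\bar w$ is Gaussian,
\[
\E q^n\ge c_2^n\big(\E e^{n\bar w}-e^{nc_3}\big)=\exp\big(vn^2/2+O(n)\big)
\]
for large $n$. By \eqref{tower} and \eqref{clear}, the value of the $n$ contracts is $nV_1-\theta^{-1}\log\E q^n$.
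\end{IEEEproof}

The variance hypothesis holds for all sufficiently small $S_1>0$. Indeed, the inequalities $\E X\ge-M_1$ and $\E_0X\le c_1-cTe^{\bar w}$ bound $\operatorname{Var}X$ away from zero, uniformly in the control. For the same populations, Theorem \ref{main} gives a loss of at most $\Gamma+\delta$, and this can be made arbitrarily small for the thermostatic loads of Proposition \ref{thermo}.

\section{Conclusions}

For a risk-averse principal, under a fourth-moment condition and with a positive total risk share, we determined the optimal risk-limiting compensation and decomposed the contract design problem using one random price. The decomposition is exact for concave models and for ON/OFF thermostatic loads. In general, its total gap remains bounded as the population grows, provided that the agents have bounded size and their average permitted standard deviation stays away from zero. Efficient numerical methods for the path-dependent single-agent problems remain to be developed.

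\end{document}
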